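# Pointwise Autoregression Estimation from a Biased Sample without Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly mixing time series on $[0,1]^d$ is observed through biased sampling: each value is retained with a known, continuous, state-dependent probability $\omega$, and the retention times are not recorded. We estimate the autoregression function of the original series at a point, over a Besov ball of pointwise smoothness $\nu$. The marginal density is assumed bounded above and below, and the pair densities are assumed bounded. Put $c=\min\omega$ and $\kappa=\min\{1,c/(1-c)\}$. If the bound on the mixing coefficients is $O(k^{-2})$ but subexponential, the minimax mean squared error is $n^{-2\nu\kappa/(2\nu+\kappa d)+o(1)}$. The classical exponent therefore holds exactly when $c\ge1/2$, and no polynomial rate is possible when $c=0$. For $c>0$, the loss in the exponent disappears for Markov chains and under superexponential mixing. For constant $\omega\in(0,1/2)$ and exponential mixing, we find the exact exponent for lag-one product moments, and it depends on the mixing rate.

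## 1. Introduction

In regression with biased data, the observations have density $\omega g/\mu$, where $g$ is the population density, $\omega$ is a known weight and $\mu$ is a normalizing constant. Chaubey et al. [2] studied the integrated risk of wavelet estimators in this model under dependence. Chen and Kou [1] treated the pointwise risk over $B^s_{p,q}$ under exponential strong mixing. They obtained the classical rate $n^{-2\nu/(2\nu+d)}$, where $\nu=s-d/p$. The lower bound on $\omega$ enters only their constants.

In these results the covariate and the response belong to the same record, so selection keeps or deletes them together. For the time series that motivate the mixing assumption, such as ARMA and GARCH models, the basic regression is that of the next value on the present one. Selection then separates the covariate from its response. This paper determines how much information about the dynamics survives.

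Let $\{Z_t,\ t\in\mathbb Z\}$ be strictly stationary on $E=[0,1]^d$ with marginal density $h$. Let $\omega:E\to[0,1]$ be known, continuous and not identically zero. Given the process, each $Z_t$ with $t\ge1$ is retained independently with probability $\omega(Z_t)$. We observe the first $n$ retained values $W_1,\dots,W_n$ in their original order, but not their times. In the long run they have the biased density $\omega h/\mu$, where $\mu=\int\omega h$. The target is
$$r(x_0),\qquad r(x):=\mathbb E[\rho(Z_1)\mid Z_0=x].\tag{1}$$
Here $x_0$ is an interior point of $E$, and $\rho:E\to[-1,1]$ is known, measurable and not almost everywhere constant. The answer is expressed through
$$c=\min_E\omega,\qquad \kappa=\min\Big\{1,\frac c{1-c}\Big\},\qquad \beta(\kappa)=\frac{2\nu\kappa}{2\nu+\kappa d}.\tag{2}$$

Nonparametric estimation of the dynamics of a fully observed Markov chain is well developed [3, 4]. Barsotti et al. [5] recover a finite chain with a known pattern of forbidden transitions from observations at unknown random times. Chorowski and Trabs [6] estimate a scalar diffusion from randomly timed observations. Brandes et al. [7] study the inheritance of mixing under renewal sampling. In [5–7] the sampling times are independent of the process, and the estimators of [5, 6] rely on the Markov property.

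The threshold $1/2$ is known in the inversion of binomial thinning for independent data; see Hohn and Veitch [8]. Moitra and Saks [9] obtained polynomial rates below it for lossy population recovery. Polyanskiy et al. [10] found the sharp exponent $c/(1-c)$ for that problem. We take from [10] the use of a singular inner function as extremal function and of a geometric base law. Grouping subsequences by their total gap is an idea from trace reconstruction [11].

Our contribution is a minimax theory for one dependent trajectory under state-dependent selection. The main step is to realize the hard cases inside stationary, exponentially mixing processes with a prescribed marginal and a smooth autoregression function. We also show that the Markov property or very fast mixing removes the obstruction.

### 1.1. Strong Mixing and Assumptions

**Definition 1.** The strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over events $A$ determined by $(Z_t)_{t\le0}$ and $A'$ determined by $(Z_t)_{t\ge k}$.

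We use the standard fact that variables bounded by one and separated by $k$ time steps have covariance at most $4\alpha(k)$ in absolute value.

Fix $0<c_1\le1$, $c_2\ge2$, and a positive nonincreasing sequence $a(k)=O(k^{-2})$. We call $a$ *subexponential* if $k^{-1}\ln a(k)\to0$.

*A1.* $c_1\le h\le1/c_1$.

*A2.* For every $t\ge1$, the pair $(Z_0,Z_t)$ has a density bounded by $c_2h(x)h(x')$.

*A3.* $\alpha(k)\le a(k)$ for every $k\ge1$.

*A4.* $\|r\|_{B^s_{p,q}(E)}\le H$, where $1\le p,q\le\infty$, $\nu=s-d/p>0$, and $H$ exceeds the norm of the constant function $1$.

These are counterparts, for the original series, of the conditions in [1]. Let $\mathcal P_0(a)$ be the class of laws satisfying A1–A3. Let $\mathcal P(a)$ be the subclass that also satisfies A4, and let $\mathcal M(a)$ consist of the Markov chains in $\mathcal P(a)$. Put
$$\mathcal R_n(\mathcal P)=\inf_{\hat r}\sup_{\mathcal P}\mathbb E|\hat r-r(x_0)|^2 .$$

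Our estimators do not use $h$. Our lower bounds hold with $h$ fixed at any known density satisfying A1. We write $A\lesssim B$ for $A\le CB$ with $C$ independent of $n$ and of the law, and $A\sim B$ when both $A\lesssim B$ and $B\lesssim A$.

### 1.2. Piecewise Polynomials and Besov Space

We need two standard properties of Besov spaces; see [12].

**Lemma 2.** *Under A4, $r$ has a continuous version. On every subcube of side $b$, this version is uniformly within $Cb^\nu$ of a polynomial of degree at most $\lfloor s\rfloor$. If $\phi$ is smooth and compactly supported, then $\|\phi((\cdot-x)/b)\|_{B^s_{p,q}}\lesssim b^{-\nu}$ for $0<b\le1$.*

For integer $1/b$, partition $E$ into cubes of side $b$ and volume $v=b^d$. On a cube $I$, let the vector $\Xi$ be a basis of the polynomials of degree at most $\lfloor s\rfloor$, orthonormal for normalized Lebesgue measure on $I$, and extended by zero. Then $|\Xi|\lesssim1$, and the eigenvalues of $G=v^{-1}\int\Xi\Xi^{\top}h$ lie in $[c_1,1/c_1]$.

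The orthogonal projection in $L^2(h)$ onto piecewise polynomials is given on $I$ by $\Pi f=\Xi^\top G^{-1}v^{-1}\int\Xi fh$. Hence
$$\|\Pi f\|_\infty\lesssim\min\{\|f\|_\infty,\ v^{-1}\|f\|_{L^1(h)}\},\qquad\|\Pi r-r\|_\infty\lesssim b^\nu.\tag{3}$$

## 2. Estimators and Theorems

For $c>0$ the estimator is built in three steps.

*Second thinning.* Keep each $W_i$ independently with probability $c/\omega(W_i)$, and call the survivors $V_1,V_2,\dots$. We use the first $N=\lfloor cn/2\rfloor$ of them, and return $0$ if there are fewer. Averaging over this randomization gives a nonrandomized estimator with no larger risk.

*Filtering.* Let $\tau_k$ be a sum of $k$ independent geometric variables on $\{1,2,\dots\}$ with success probability $c$. Then $\mathbb Ez^{\tau_k}=y(z)^k$, where $y$ and its inverse $\zeta$ are
$$y(z)=\frac{cz}{1-(1-c)z},\qquad\zeta(y)=\frac y{c+(1-c)y}.$$
For a real *filter* $w=(w_1,\dots,w_L)$ and an integer $m\ge1$, put
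$$\bar w_t=\sum_kw_k\mathbb P(\tau_k=t),\qquad\|w\|_m=\sum_kk^{m-1}|w_k|,\qquad\varepsilon_m(w)=\sum_{t\ge1}t^{m-1}|\bar w_t-\mathbf I_{\{t=1\}}|.$$

If $c>1/2$, let $w_k$ be the Taylor coefficients of $\zeta$ up to order $L=\lceil C\ln n\rceil$, with $C$ large.

If $c\le1/2$, the pole $y_0=-c/(1-c)$ of $\zeta$ lies in the closed unit disk and must be cancelled. For $\lambda\ge2$, put $\sigma=1-1/\lambda$, $M(y)=y/(1-y)$ and
$$\Lambda(y)=\exp\{-\lambda[M(\sigma y)-M(\sigma y_0)]\}.\tag{4}$$
Let $w_k$ be the Taylor coefficients of $\zeta(1-\Lambda)$ up to order $L=\lceil\lambda^2\rceil$.

*Least squares.* Given responses $Y_1,\dots,Y_{N'}$, define on each cube
$$\hat G=\frac1{N'v}\sum_{i\le N'}\Xi(V_i)\Xi(V_i)^\top,\qquad\hat g=\frac1{N'v}\sum_{i\le N'}\Xi(V_i)Y_i,\qquad\hat f=\Xi^\top\hat G^{-1}\hat g.\tag{5}$$
Set $\hat f=0$ on the cube if $\hat G$ has an eigenvalue below $c_1/2$.

Our estimator is $\hat f(x_0)$, clipped to $[-1,1]$, with
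$$Y_i=\sum_{k\le L}w_k\rho(V_{i+k}),\qquad N'=N-L,\qquad b\sim n^{-\kappa/(2\nu+\kappa d)},\qquad\lambda=\frac{\ln(nv)}{1-c}.$$

**Theorem 3.** *For every $c\in[0,1]$,*
$$\mathcal R_n(\mathcal P(a))\ge\mathcal R_n(\mathcal M(a))\gtrsim n^{-\beta(1)}.\tag{6}$$
*The estimator above gives*
$$\mathcal R_n(\mathcal P(a))\lesssim\begin{cases}n^{-\beta(1)},&c>1/2,\\(\ln n)^4\,n^{-\beta(\kappa)},&0<c\le1/2.\end{cases}\tag{7}$$
*If $0\le c<1/2$, then for every $\epsilon>0$ there is $c_3>0$ such that*
$$\inf_ke^{c_3k}a(k)>0\quad\Longrightarrow\quad\mathcal R_n(\mathcal P(a))\gtrsim n^{-\beta(\kappa)-\epsilon}.\tag{8}$$
*Consequently, for every subexponential $a$ and every $c\in[0,1]$,*
$$\mathcal R_n(\mathcal P(a))=n^{-\beta(\kappa)+o(1)}.$$

**Theorem 4.** *Let $c>0$. For Markov chains,*
$$\mathcal R_n(\mathcal M(a))\sim n^{-\beta(1)}.\tag{9}$$
*Moreover, for every $\epsilon>0$ there is $c_4>0$ such that*
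$$a(k)=O(e^{-c_4k})\quad\Longrightarrow\quad\mathcal R_n(\mathcal P(a))\lesssim n^{-\beta(1)+\epsilon}.\tag{10}$$

The last theorem concerns the finite-dimensional laws of the original series. Let $f_1,f_2:E\to[-1,1]$ be measurable and not almost everywhere constant. Write $\mathcal R_n'(a)$ for the minimax mean squared error in estimating $\mathbb Ef_1(Z_0)f_2(Z_1)$ over $\mathcal P_0(a)$.

**Theorem 5.** *(i) Let $c>0$, $m\ge1$, and let $\Phi:E^{m+1}\to[-1,1]$ be measurable. There is an estimator $\hat\Phi$ with*
$$\sup_{\mathcal P_0(a)}\mathbb E|\hat\Phi-\mathbb E\Phi(Z_0,\dots,Z_m)|^2\lesssim\begin{cases}n^{-1},&c>1/2,\\(\ln n)^{2m+4}\,n^{-\kappa},&c\le1/2.\end{cases}\tag{11}$$

*(ii) If $0\le c<1/2$ and $a$ is subexponential, then*
$$\mathcal R_n'(a)=n^{-\kappa+o(1)}.\tag{12}$$

*(iii) Let $\omega\equiv c\in(0,1/2)$ and $a(k)=\gamma R^{-k}$ with $\gamma>0$ and $R>1$. Choose $z_*\in(1-2c,1)$ so that $\Theta(z)=R(z-z_*)/(R^2-z_*z)$ satisfies $\Theta(1-2c)=-\Theta(1)$. Then*
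$$\mathcal R_n'(a)=n^{-\kappa_R+o(1)},\qquad\kappa_R=\frac{\ln|\Theta(0)|}{\ln\Theta(1)}<1.\tag{13}$$

*Remark 6.* In Theorem 3 the minimum of $\omega$ decides the exponent, however small the region where $\omega$ is low. Take $d=1$, $\nu=2$ and subexponential $a$. If $\omega$ equals $1$ except for one narrow dip to $1/4$, the exponent is $4/13$ instead of $4/5$. For length-biased sampling, $\omega(x)=x$, there is no polynomial rate.

*Remark 7.* Exponential mixing, the scale assumed in [1], is the critical one. By (7) and (8), $\beta(\kappa)$ is the best exponent valid for all exponential rates. By (10), for $c>0$ the loss vanishes as the rate grows. In (13), the values $c=1/4$ and $R=2$ give $z_*=3-\sqrt5$ and $\kappa_R=1/2$, whereas $\kappa=1/3$.

*Remark 8.* We do not determine the subpolynomial factors for $c\le1/2$. Nor do we determine the exponent for $r(x_0)$ at a fixed exponential mixing rate when $0\le c<1/2$. The estimators of $r(x_0)$ use the smoothness parameters.

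## 3. Auxiliary Results

Put $r_t(x)=\mathbb E[\rho(Z_t)\mid Z_0=x]$, so that $r_1=r$ and $|r_t|\le1$.

**Lemma 9.** *Let $c>0$. The sequence $(V_i)$ has the law of $(Z_{\tau_i})$, with $(\tau_i)$ independent of $Z$. It is stationary with marginal $h$ and satisfies A2 and A3. Moreover,*
$$\mathbb E\Big[\sum_kw_k\rho(V_{i+k})\,\Big|\,V_i=x\Big]=\sum_t\bar w_tr_t(x).\tag{14}$$
*The values $V_1,\dots,V_N$ are available from $W_1,\dots,W_n$ except with probability at most $e^{-cn/8}$.*

*Proof.* Given $Z$, the times survive both thinnings independently, each with probability $c$. This proves the first claim. Conditioning on $(\tau_i)$ gives stationarity, A2 and (14).

Take events determined by $(V_j)_{j\le i}$ and by $(V_j)_{j\ge i+k}$. Their conditional covariance given $(\tau_j)$ is at most $\alpha(k)$ in absolute value. By stationarity of $Z$, their conditional probabilities depend on disjoint sets of increments of $(\tau_j)$, and so are independent. This gives A3, as in [7].

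Finally, the number of survivors stochastically dominates $\mathrm{Bin}(n,c)$, and Chernoff's bound applies. □

All our estimators are clipped to $[-1,1]$. We may therefore ignore the exceptional event and analyse $V_1,\dots,V_N$ directly.

**Lemma 10.** *Fix $m\ge1$. For $c>1/2$, the filter of Section 2 satisfies $\|w\|_m\lesssim1$ and $\varepsilon_m(w)\lesssim1/n$. For $0<c\le1/2$, it satisfies*
$$\|w\|_m\lesssim\lambda^{m+1}e^{\lambda(1/2-c)},\qquad\varepsilon_m(w)\lesssim\lambda^{m+1}e^{-\lambda c/2}.$$

*Proof.* If an infinite summable filter has generating function $F$, then $\sum_t\bar w_tz^t=F(y(z))$ for $|z|\le1$. Since $\mathbb E\tau_k^{m-1}\lesssim k^{m-1}$, truncation at $L$ changes $\varepsilon_m$ by at most $C\sum_{k>L}k^{m-1}|w_k|$. For $c>1/2$, the coefficients of $\zeta$ decay geometrically and $\zeta(y(z))=z$. This proves the first claim.

Let $c\le1/2$. We use the elementary facts
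$$\operatorname{Re}M(y)>-\tfrac12\ \ (|y|<1),\qquad M(y(z))=cM(z),\qquad|M(\sigma y_0)+c|\le1/\lambda.$$
The last one holds because $M(y_0)=-c$ and $|M'|\le1$ on $[-1,0]$.

Since $\Lambda(y_0)=1$, the function $F=\zeta(1-\Lambda)$ is analytic for $|y|<1/\sigma$. In that disk $|\Lambda|\le e^{1+\lambda(1/2-c)}$, and near its boundary $|\zeta|\lesssim\lambda$. Cauchy's estimate gives
$$|w_k|\lesssim\lambda e^{\lambda(1/2-c)}e^{-k/\lambda}.$$
This yields the bound on $\|w\|_m$. It also shows that truncation at $L\ge\lambda^2$ costs at most $C\lambda^{m+1}e^{-\lambda c}$.

For the untruncated filter, $F(y(z))=z-z\Lambda(y(z))$. The image $D$ of the open unit disk under $y$ is the open disk with diameter $(-c/(2-c),1)$, and $\operatorname{Re}M>-c/2$ on $D$. As $D$ is convex and contains $\{|y|<c/2\}$, it contains every point at distance less than $c/(2\lambda)$ from $\sigma\overline D$.

The map $y$ is Lipschitz near the closed unit disk. Hence there is $c'>0$, depending only on $c$, such that $\sigma y(z)\in D$ for $|z|\le1+c'/\lambda$. There $|\Lambda(y(z))|\le e^{1-\lambda c/2}$, and so
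$$|\bar w_t-\mathbf I_{\{t=1\}}|\lesssim e^{-\lambda c/2}(1+c'/\lambda)^{-t}.$$
Summing against $t^{m-1}$ completes the proof. □

**Lemma 11.** *Let $Y_i=\Psi(V_i,\dots,V_{i+L})$, where $|\Psi|\le A$ and $L\le1/v$. Put $f(x)=\mathbb E[Y_1\mid V_1=x]$. Then the estimator (5) satisfies*
$$\sup_x\mathbb E|\hat f(x)-\Pi f(x)|^2\lesssim\frac{A^2}{N'v}.$$

*Proof.* Fix a cube, and let $X_i$ be a coordinate of $v^{-1}\Xi(V_i)Y_i$. By A1, $\operatorname{Var}X_1\lesssim A^2/v$. By A2, $|\operatorname{Cov}(X_1,X_{1+k})|\lesssim A^2$ for $k\ge1$. By A3, this covariance is also at most $CA^2v^{-2}a(k-L)$ for $k>L$.

Use the bound from A2 for $k\le2/v$ and the bound from A3 beyond. Since $\sum_{j>1/v}a(j)\lesssim v$, we obtain
$$\mathbb E|\hat g-g|^2\lesssim\frac{A^2}{N'v},\qquad g=\mathbb E\hat g,\quad|g|\lesssim A.$$
In the same way, $\mathbb E\|\hat G-G\|^2\lesssim1/(N'v)$.

When the eigenvalues of $\hat G$ are at least $c_1/2$, apply these bounds to
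$$\hat G^{-1}\hat g-G^{-1}g=\hat G^{-1}\big[(\hat g-g)-(\hat G-G)G^{-1}g\big].$$
The complementary event has probability $\lesssim1/(N'v)$ by Chebyshev's inequality. On it the error is $|\Pi f|\lesssim A$. □

Write $\mathbb D[s_1,s_2]$ for the closed disk with real diameter $[s_1,s_2]$.

**Lemma 12.** *Let $0<\delta,c'<1/2$, $\sigma=1-\delta$ and $\pi_k=\delta\sigma^k$ for $k\ge0$. Let $U(z)=\sum_{k\ge0}u_kz^k$ have real coefficients with $|u_k|\le\pi_k/2$. Put $\tilde\pi_j=\sum_k\pi_k\mathbb P(\mathrm{Bin}(k,c')=j)$, and define $\tilde u_j$ from $(u_k)$ in the same way. Then $|\tilde u_j|\le\tilde\pi_j/2$, and*
$$\sum_j\frac{\tilde u_j^2}{\tilde\pi_j}\le C(\delta,c')\sup\big\{|U(z)|^2:\ \sigma z\in\mathbb D[1-2c'-2\delta,\ 1-\delta/2]\big\}.$$

*Proof.* The first claim is immediate. On generating functions, thinning acts by the substitution $z=1-c'+c'y$. Therefore $\tilde\pi_j=(1-\tilde\sigma)\tilde\sigma^j$ with $1/\tilde\sigma=1+\delta/(c'\sigma)$.

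By Parseval's identity, the sum equals $(1-\tilde\sigma)^{-1}$ times the mean of $|U(1-c'+c'y)|^2$ over the circle $|y|=\tilde\sigma^{-1/2}$. On this circle, $\sigma z$ is at distance $\sigma c'\tilde\sigma^{-1/2}\le\sigma c'+\delta/2$ from $\sigma(1-c')$. It therefore lies in the stated disk. □

## 4. Proof of Theorems

### 4.1. Upper Bounds

*Proof of* (7). By (14), the regression function $f$ of the responses satisfies $\|f-r\|_\infty\le\varepsilon_1(w)$. Also $L\le1/v$ for large $n$. Hence (3) and Lemma 11 give
$$\mathbb E|\hat f(x_0)-r(x_0)|^2\lesssim b^{2\nu}+\varepsilon_1(w)^2+\frac{\|w\|_1^2}{nv}.$$
By Lemma 10, the last two terms are $\lesssim(nv)^{-1}$ if $c>1/2$. If $c\le1/2$, the choice $e^{\lambda(1-c)}=nv$ makes both $\lesssim\lambda^4(nv)^{-\kappa}$. Finally, $b^{2\nu}\sim(nv)^{-\kappa}\sim n^{-\beta(\kappa)}$. □

*Proof of the upper bound in* (9). Let $P$ be the transition operator of $Z$, a contraction on $L^2(h)$. In this proof $\|\cdot\|$ is the norm of $L^2(h)$. The sequence $V$ is Markov with operator $Q=\sum_{t\ge1}c(1-c)^{t-1}P^t$. Put
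$$T=cI+(1-c)Q=c\,(I-(1-c)P)^{-1}.$$
Then $\|T\|\le1$ and $Q=TP$, so $r=P\rho$ solves $Tr=Q\rho$.

This equation is well posed for every $c>0$. Indeed, if $f=(I-(1-c)P)g$, then
$$\langle Tf,f\rangle=c\langle g,(I-(1-c)P)g\rangle\ge c^2\|g\|^2\ge c^2\|f\|^2/4.$$
With $\eta=c^2/4$, it follows that $\|I-\eta T\|\le\theta:=(1-\eta^2)^{1/2}<1$.

We solve the equation by a projected iteration, as in temporal-difference learning [13]. For a fixed $f$ with $|f|\le1$, the bounded response
$$Y_i=f(V_i)-\eta\,[\,cf(V_i)+(1-c)f(V_{i+1})-\rho(V_{i+1})\,]\tag{15}$$
has regression function $r+(I-\eta T)(f-r)$.

Take $b\sim n^{-1/(2\nu+d)}$ and $j_1=\lceil\ln n/\ln(1/\theta)\rceil$. Form consecutive disjoint batches $j=0,\dots,j_1$ from $V_1,\dots,V_N$, with lengths $\lfloor N/(2(j_1+1-j)^2)\rfloor$. Start from $\hat r_0=0$. For $j<j_1$, let $\hat r_{j+1}$ be the clipped estimator (5) computed on batch $j$, with responses (15) and $f=\hat r_j$.

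By the Markov property and A2, the conditional law of a batch given the earlier ones is at most $c_2$ times its stationary law. Lemma 11 therefore applies conditionally, with its constant multiplied by $c_2$. The projection $\Pi$ is a contraction, and clipping does not increase the distance to $r$. So $e_j=(\mathbb E\|\hat r_j-r\|^2)^{1/2}$ satisfies
$$e_{j+1}\le\theta e_j+Cb^\nu+C(j_1+1-j)(nv)^{-1/2}.$$
Iterating gives $e_{j_1}\lesssim n^{-1}+b^\nu+(nv)^{-1/2}$.

On the last batch, use (15) with $f=\hat r_{j_1}$ and with $\eta$ replaced by $1/c$. The regression function is then $r-\frac{1-c}cQ(f-r)$. By A2, $\|Q(f-r)\|_\infty\le c_2\|f-r\|$. By (3) and Lemma 11, the risk at $x_0$ is
$$\lesssim b^{2\nu}+e_{j_1}^2+(nv)^{-1}\lesssim n^{-\beta(1)}.\qquad\square$$

For a function $F$ analytic near $0$ with $F(0)=0$, and for $L\ge2$, define the *completed filter* of $F$ as follows. For $k<L$, $w_k$ is the $k$th Taylor coefficient of $F$, and $w_L=1-\sum_{k<L}w_k$. Then $\sum_t\bar w_t=1$. Since $\tau_k\ge k$, for $t<L$ the number $\bar w_t$ is the $t$th Taylor coefficient of $F(y(z))$.

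*Proof of* (10). Use the completed filter of $\zeta$, and take $b\sim n^{-1/(2\nu+d)}$. Then $\|w\|_1\le3Lc^{-L}$, and $\bar w_t=\mathbf I_{\{t=1\}}$ for $t<L$. With $\bar\rho=\int\rho h$, the regression function $f$ in (14) satisfies
$$f-r=\sum_{t\ge L}\bar w_t(r_t-\bar\rho),\qquad\|r_t-\bar\rho\|_{L^1(h)}\le4a(t).$$
By (3) and Lemma 11, the risk is
$$\lesssim b^{2\nu}+\|w\|_1^2\big[v^{-2}a(L)^2+(nv)^{-1}\big].$$
Take $L=\lceil\theta\ln n\rceil$, with $\theta>0$ so small that $\|w\|_1^2\lesssim n^\epsilon$. For $c_4=2/\theta$ we have $a(L)\lesssim n^{-2}$, and (10) follows. □

*Proof of* (11). For $\mathbf k\in\{1,2,\dots\}^m$, put $\ell(\mathbf k)=k_1+\dots+k_m-m+1$. At most $k^{m-1}$ vectors have $\ell(\mathbf k)=k$. Let $\hat\Phi$ be the clipped average, over $i\le N-L-m$, of
$$Y_i=c^{1-m}\sum_{\ell(\mathbf k)\le L}w_{\ell(\mathbf k)}\,\Phi(V_i,V_{i+k_1},\dots,V_{i+k_1+\dots+k_m}).$$
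Since $\mathbb P(\tau_k=t)=c\,\mathbb P(\mathrm{Bin}(t-1,c)=k-1)$, convolution of binomial laws gives
$$\sum_{\ell(\mathbf k)=k}\ \prod_{j=1}^m\mathbb P(\tau_{k_j}=t_j)=c^{m-1}\,\mathbb P(\tau_k=\ell(\mathbf t)).$$
Hence
$$\mathbb EY_i=\sum_{\mathbf t}\bar w_{\ell(\mathbf t)}\,\mathbb E\Phi(Z_0,Z_{t_1},\dots,Z_{t_1+\dots+t_m}),$$
and the bias is at most $\varepsilon_m(w)$.

As $a$ is summable, the average over $i$ of the $\Phi$-values with index $\mathbf k$ has variance $\lesssim\ell(\mathbf k)/n$. By Minkowski's inequality, the standard deviation of the average of the $Y_i$ is $\lesssim\|w\|_{m+1}n^{-1/2}$. Now apply Lemma 10, with $\lambda=(\ln n)/(1-c)$ when $c\le1/2$. □

*Proof of the upper bound in* (13). The point $z_*$ exists by the intermediate value theorem. The map $\Theta$ sends $\{|z|\le R\}$ onto the closed unit disk, and $\mathbb D[1-2c,1]$ onto $\{|z|\le\Theta(1)\}$. Since $0\notin\mathbb D[1-2c,1]$, we have $\Theta(1)<|\Theta(0)|<1$.

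Choose an integer $\ell$ with $\Theta(1)^\ell\sim n^{-1/2}$, and put
$$F(y)=\zeta(y)\Big[1-\Big(\frac{\Theta(0)}{\Theta(1/\zeta(y))}\Big)^{\ell}\Big].$$
For $|y|\le1$, the point $1/\zeta(y)=1-c+c/y$ lies outside the interior of $\mathbb D[1-2c,1]$. The bracket vanishes at $y_0$, and $\zeta$ is bounded on the unit circle. So $F$ is analytic on the closed unit disk, and its coefficients are $\lesssim A:=(|\Theta(0)|/\Theta(1))^\ell$.

For $|z|\le1/R$ we have $|\Theta(1/z)|\ge1$, and hence $|F(y(z))-z|\le|\Theta(0)|^\ell$. The completed filter of $F$ therefore satisfies
$$|\bar w_t-\mathbf I_{\{t=1\}}|\le|\Theta(0)|^\ell R^t\qquad(t<L).$$

Use this filter in the preceding estimator, with $m=1$, $\Phi(x,x')=f_1(x)f_2(x')$ and $L=\lceil\ln n/\ln R\rceil$. We have $\sum_t\bar w_t=1$ and $|\operatorname{Cov}(f_1(Z_0),f_2(Z_t))|\lesssim R^{-t}$. So the bias is $\lesssim L|\Theta(0)|^\ell+LAR^{-L}$. The standard deviation is $\lesssim L^2An^{-1/2}$. Both are $\lesssim L^2n^{-\kappa_R/2}$. □

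### 4.2. Lower Bounds

We use Le Cam's two-point bound [14]. Suppose that two admissible laws have targets at distance $\Delta$, and that their laws of $(W_1,\dots,W_n)$ are within $1/2$ in total variation. Then the minimax risk is at least $\Delta^2/16$.

Fix $h$ satisfying A1. Let $\phi$ be smooth and supported in the unit ball, with $0\le\phi\le1$ and $\phi(0)=1$. For small $b$, take $x_1$ at distance $2b$ from $x_0$, and put
$$\phi_b(x)=c_1^2\big[\phi((x-x_0)/b)-l_b\,\phi((x-x_1)/b)\big].$$
Choose $l_b\in[c_1^2,c_1^{-2}]$ so that $\int\phi_bh=0$. Then
$$|\phi_b|\le1,\qquad\phi_b(x_0)=c_1^2,\qquad\int\phi_b^2h\lesssim b^d,\qquad\|\phi_b\|_{B^s_{p,q}}\lesssim b^{-\nu}.$$

*Proof of* (6). Since $\rho$ is not constant, it is not constant outside some small ball around $x_0$. So there is $\psi$, vanishing on that ball, with $|\psi|\le1$, $\int\psi h=0$ and $\int\psi\rho h\ne0$. Consider the Markov chains with transition densities
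$$h(x')\big[1\pm\epsilon_0b^\nu\phi_b(x)\psi(x')\big],\qquad b=n^{-1/(2\nu+d)}.$$
They have invariant density $h$. For large $n$ we have $\phi_b\psi=0$, so the two-step density is $h(x')$ and the chains are $1$-dependent. Also $\alpha(1)\le\epsilon_0b^\nu$.

Their autoregression functions are $\bar\rho\pm\epsilon_0b^\nu\phi_b\int\psi\rho h$. Thus both chains lie in $\mathcal M(a)$ for small $\epsilon_0$.

With probability tending to one, the first $\lceil2n/\mu\rceil$ values contain $n$ retained ones. The Kullback divergence between paths of this length is $\lesssim n\epsilon_0^2b^{2\nu+d}=\epsilon_0^2$. Pinsker's inequality and the two-point bound give (6), and with it the lower bound in (9). □

*Proof of* (8). The idea is to follow an informative value by a run of values that are likely to be deleted. The signal is placed in the length of the run.

Fix $\delta>0$ with $c+2\delta<1/2$. Put
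$$\sigma=1-\delta,\qquad c'=c+\delta,\qquad\kappa_\delta=\frac{c+2\delta}{1-c-2\delta}.$$
A small constant $\eta\in(0,1/2]$ will be chosen last. Constants in this proof may depend on $\delta$, but not on $\eta$ or $n$ unless stated.

(i) *Construction.* Let $\pi_k=\delta\sigma^k$, and define
$$U(z)=\sum_{k\ge0}u_kz^k=\frac\delta6(1-z)\exp\Big(-\lambda\frac{1+\sigma z}{1-\sigma z}\Big),\qquad e^{-\lambda}=b^\nu,\qquad b=n^{-1/(d+2\nu/\kappa_\delta)}.$$
We have $|U|\le\delta/2$ for $|z|<1/\sigma$. Hence $|u_k|\le\pi_k/2$. Also $\sum_ku_k=0$ and $u_0=\delta b^\nu/6$.

By continuity of $\omega$, there is a smooth $\chi\ge0$, supported in $\{\omega<c'\}$, such that $h_{\mathsf F}=\chi h$ is a density. Put $\rho_{\mathsf F}=\int\rho h_{\mathsf F}$. Let $h_{\mathsf E}$ be the normalized restriction of $h$ to one of the sets $\{\rho>\rho_{\mathsf F}\}$, $\{\rho<\rho_{\mathsf F}\}$ that has positive measure. Then $\rho_{\mathsf E}=\int\rho h_{\mathsf E}\ne\rho_{\mathsf F}$.

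Take a stationary Markov chain of hidden labels $\mathsf B,\mathsf S,\mathsf F,\mathsf E$ (background, start, filler, end), with these transitions:

- from $\mathsf B$ or $\mathsf E$, move to $\mathsf S$ with probability $\eta$, and otherwise to $\mathsf B$;
- from $\mathsf S$ or $\mathsf F$, move to $\mathsf E$ with probability $\delta$, and otherwise to $\mathsf F$.

The stationary probabilities are $(1-\eta,\ \eta,\ \eta\sigma/\delta,\ \eta)/\bar\ell$, where $\bar\ell=1+\eta+\eta\sigma/\delta$. The labels split into independent *words*. A word is either $\mathsf B$ or $\mathsf S\mathsf F^K\mathsf E$, and in the second case $K$ has law $\pi$.

Define $h_{\mathsf B}$ by
$$(1-\eta)h_{\mathsf B}+\eta\big[h+(\sigma/\delta)h_{\mathsf F}+h_{\mathsf E}\big]=\bar\ell h.$$
For small $\eta$ it is a density, and $h_{\mathsf B}/h=1+O(\eta)$ uniformly.

Given the labels, let the $Z_t$ be independent. At the labels $\mathsf B,\mathsf F,\mathsf E$ they have densities $h_{\mathsf B},h_{\mathsf F},h_{\mathsf E}$. At a label $\mathsf S$ followed by exactly $k$ fillers, the density is
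$$h(x)\big[1\pm\phi_b(x)u_k/\pi_k\big].$$
This defines two stationary laws $\mathbb P^\pm$. Since $\sum_k u_k=0$, a start value has density $h$. Given that it equals $x$, the law of $K$ is $\pi_k\pm\phi_b(x)u_k$. Both processes have marginal density $h$.

(ii) *Verification of A2 and A3.* All the conditional densities are at most $Ch$. Two given times both carry the label $\mathsf B$ with probability $1-O(\eta)$. So the pair densities are at most $(1+O(\eta))h(x)h(x')$, which gives A2.

Let $A$ and $A'$ be as in Definition 1. They are conditionally independent given the labels, and the conditional probability of $A'$ depends only on labels at times $\ge k$.

Put $j=\lfloor k/2\rfloor$. Except with probability $\sigma^j$, some word ends in $[0,j]$. On that event, the conditional probability of $A$ depends only on labels at times $\le j$. From every label, the chain is at $\mathsf B$ two steps later with probability at least $\delta/4$. Doeblin's bound now gives
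$$\alpha(k)\le\sigma^j+(1-\delta/4)^{\lfloor(k-j)/2\rfloor}\le Ce^{-2c_3k},$$
where $c_3>0$ depends only on $\delta$.

Given that time $0$ has label $\mathsf B$, the past and the future are independent. Hence $\alpha(k)\le\alpha(1)\le C\eta$. The geometric mean of the two bounds is $C\sqrt\eta\,e^{-c_3k}$. Under the hypothesis of (8), A3 therefore holds for small $\eta$.

(iii) *The autoregression functions.* Let $\bar r$ be the mean of $\rho$ at the first value of a word. Put $r_{\mathsf F}=\sigma\rho_{\mathsf F}+\delta\rho_{\mathsf E}$. Given $Z_0=x$ and its label, the mean of $\rho(Z_1)$ is

- $\bar r$ for the labels $\mathsf B$ and $\mathsf E$;
- $r_{\mathsf F}$ for the label $\mathsf F$;
- $r_{\mathsf F}\pm u_0(\rho_{\mathsf E}-\rho_{\mathsf F})\phi_b(x)$ for the label $\mathsf S$.

Averaging over the label gives
$$r^\pm(x)=\bar r+\frac\eta{\bar\ell}\Big(1+\frac\sigma\delta\chi(x)\Big)(r_{\mathsf F}-\bar r)\pm\frac\eta{\bar\ell}\,u_0(\rho_{\mathsf E}-\rho_{\mathsf F})\phi_b(x).\tag{16}$$
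Since $u_0\lesssim b^\nu$, the Besov norm of $r^\pm$ is at most that of the constant $1$ plus $C\eta$. So A4 holds for small $\eta$. Moreover, $|r^+(x_0)-r^-(x_0)|\gtrsim\eta b^\nu$.

(iv) *Closeness of the samples.* Because $\omega\le c'$ on the support of $h_{\mathsf F}$, retention of a filler can be done in two stages. First it passes with probability $c'$, independently of its value $x$. Then it is retained with probability $\omega(x)/c'$.

Define the *record* of a word as its type together with, for a long word, its start value and the number $J$ of fillers that pass the first stage. Given the record, the retained part of the word has the same law under $\mathbb P^+$ and $\mathbb P^-$.

For a long word, the record has density $h(x)[\tilde\pi_j\pm\phi_b(x)\tilde u_j]$, in the notation of Lemma 12. On $\mathbb D[1-2c-4\delta,1]\setminus\{1\}$ we have $\operatorname{Re}\frac{1+z}{1-z}\ge1/\kappa_\delta$. Lemma 12 therefore bounds the $\chi^2$ divergence, and hence the Kullback divergence, between the two laws of one record by
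$$8\eta\int\phi_b^2h\ \sum_j\frac{\tilde u_j^2}{\tilde\pi_j}\lesssim\eta\,b^de^{-2\lambda/\kappa_\delta}=\frac\eta n.\tag{17}$$

With probability $1-O(\eta)$, a word ends at time $0$. The later words are then independent and identically distributed. The first value of each has density at least $h/2$, so it is retained with probability at least $\mu/2$. Thus $\lceil4n/\mu\rceil$ words contain $n$ retained values with probability tending to one.

By (17) and Pinsker's inequality, the two laws of $(W_1,\dots,W_n)$ are within $O(\sqrt\eta)+o(1)$ in total variation. Fix $\eta$ so small that this is below $1/2$ for large $n$, and so that the requirements above hold. The two-point bound gives, with a constant depending on $\eta$,
$$\mathcal R_n(\mathcal P(a))\gtrsim b^{2\nu}=n^{-\beta(\kappa_\delta)}.$$
Choosing $\delta$ small proves (8).

A subexponential $a$ satisfies the hypothesis of (8) for every $c_3$. So (6)–(8) give the last assertion of Theorem 3. For $c=0$, the required upper bound is the trivial one, $\mathcal R_n\le1$. □

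*Proof of* (12). The upper bound is (11) if $c>0$, and is trivial if $c=0$.

For the lower bound, put $\tilde f_i=(f_i-\int f_ih)/2$. Repeat the preceding construction with $\rho=f_2$, with $\tilde f_1$ in place of $\phi_b$, and with $e^{-\lambda}=n^{-\kappa_\delta/2}$. Assumption A4 is not needed, and the divergence in (17) is again $\lesssim\eta/n$. By (16), the two targets $\int f_1r^\pm h$ differ by a nonzero constant times $n^{-\kappa_\delta/2}$. Apply the two-point bound and let $\delta\to0$. □

*Proof of the lower bound in* (13). To meet a prescribed mixing rate, we make the words invisible in the one-dimensional marginals. Fix a small $\delta$, keep $\sigma$ and $\pi_k$ as above, and put
$$U(z)=\epsilon_0\Theta(\sigma z)^\ell,\qquad0<\epsilon_0\le\delta/2.$$
Then $|u_k|\le\epsilon_0(\sigma/R)^k\le\pi_k/2$, and $u_0=\epsilon_0\Theta(0)^\ell$.

Mark each time independently with probability $\delta$, and cut $\mathbb Z$ into words that end at the marks. Given the marks, different words are independent. A word of length one has density $h$. A word of length $j+2$ has density
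$$\Big[1\pm\frac{u_j}{\pi_j}\tilde f_1(x_0')\tilde f_2(x_{j+1}')\Big]\prod_{i=0}^{j+1}h(x_i').$$
Both stationary laws have marginal $h$ and satisfy A2. Only words of length two affect $\mathbb Ef_1(Z_0)f_2(Z_1)$. So the two targets differ by a nonzero constant times $u_0$.

To check A3 at lag $k$, replace the bracket by $1$ in the word containing time $0$ whenever that word ends at time $k-1$ or later. In total variation, this changes the law by at most
$$\sum_{j\ge\max(k-2,0)}(j+2)|u_j|\lesssim\epsilon_0R^{-k}.$$
After this change, $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ are conditionally independent given the marks. A bracket integrates to one as soon as either endpoint of its word is integrated out. So the first conditional law depends only on marks at times $\le k-2$, and the second only on marks at times $\ge k-1$. The two are therefore independent. It follows that $\alpha(k)\lesssim\epsilon_0R^{-k}$, and A3 holds for small $\epsilon_0$.

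A word that begins before time $1$ contributes, from time $1$ on, independent values with density $h$ under both laws. For each later word, record whether it has length one. If it does not, record also its two end values and the number of retained interior values. Given the record, the retained part of the word has the same law under both hypotheses.

By Lemma 12 with $c'=c$, the Kullback divergence per record is $\lesssim\epsilon_0^2\theta_\delta^{2\ell}$, where
$$\theta_\delta=\max_{\mathbb D[1-2c-2\delta,\,1]}|\Theta|\ \longrightarrow\ \Theta(1)\qquad(\delta\to0).$$
With probability tending to one, $\lceil2n/c\rceil$ words contain $n$ retained values. Choose $\ell$ with $\theta_\delta^{\ell}\sim n^{-1/2}$, and take $\epsilon_0$ small. The two-point bound gives
$$\mathcal R_n'(a)\gtrsim|\Theta(0)|^{2\ell}\sim n^{-\ln|\Theta(0)|/\ln\theta_\delta}.$$
Letting $\delta\to0$ completes the proof. □

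## References

[1] J. Chen and J. Kou, "Nonparametric pointwise estimation for a regression model with multiplicative noise," *Journal of Function Spaces*, vol. 2021, Article ID 1599286, 2021.

[2] Y. P. Chaubey, C. Chesneau, and E. Shirazi, "Wavelet-based estimation of regression function for dependent biased data under a given random design," *Journal of Nonparametric Statistics*, vol. 25, no. 1, pp. 53–71, 2013.

[3] C. Lacour, "Adaptive estimation of the transition density of a Markov chain," arXiv:math/0611680, 2006.

[4] M. Sart, "Estimation of the transition density of a Markov chain," arXiv:1210.5165, 2012.

[5] F. Barsotti, Y. De Castro, T. Espinasse, and P. Rochet, "Estimating the transition matrix of a Markov chain observed at random times," arXiv:1405.0384, 2014.

[6] J. Chorowski and M. Trabs, "Spectral estimation for diffusions with random sampling times," *Stochastic Processes and their Applications*, vol. 126, 2016.

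[7] D.-P. Brandes, I. V. Curato, and R. Stelzer, "Inheritance of strong mixing and weak dependence under renewal sampling," *Journal of Applied Probability*, doi:10.1017/jpr.2022.50; arXiv:2007.00574.

[8] N. Hohn and D. Veitch, "Inverting sampled traffic," *IEEE/ACM Transactions on Networking*, vol. 14, 2006.

[9] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," in *Proceedings of FOCS*, 2013.

[10] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proceedings of COLT*, 2017.

[11] X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha, "Polynomial-time trace reconstruction in the smoothed complexity model," in *Proceedings of SODA*, 2021.

[12] H. Triebel, *Theory of Function Spaces II*, Birkhäuser, Basel, 1992.

[13] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Transactions on Automatic Control*, vol. 42, 1997.

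[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
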